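# Tree Bounds and Conditional Independence for Sums of Bernoulli Random Variables: The Worst Case up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the bivariate distributions of $n$ Bernoulli random variables are known on the edges of a tree. We ask how far the tight upper bound $U$ on the probability that at least $k$ variables equal one can exceed the probability $P$ of this event under conditional independence. We show that, over trees of all sizes, the worst case of $U$ lies between $1/3$ and $13$ times
$$\min\{1,\max\{kP^{1/k},P^{1/\gamma_k}\}\},\qquad \gamma_k=\max\{k,\lfloor 3k/2\rfloor-1\}.$$
For star graphs the worst case has order only $P^{1/k}$. We also determine the optimal exponent for each number of branching nodes. Neither the factor $k$ nor the exponent improves when the tree is required to be a Chow–Liu tree of the true distribution.

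*Key words:* probability bounds, trees, conditional independence, Chow–Liu approximation

## 1. Introduction

Many risks are triggered by a count: $k$ borrowers default, $k$ components fail, or $k$ stores run out of stock. The joint distribution of the underlying events is rarely known. A common remedy is to estimate the bivariate distributions along a tree and to complete the model by assuming conditional independence. If this model reports a small probability, how small must the true probability be?

Formally, let $T=(V,E)$ be a tree on $n$ nodes, let $\tilde{\mathbf c}$ be a Bernoulli random vector indexed by $V$, and put $S=\sum_i\tilde c_i$. We are given consistent marginals $p_i(y)$ for $i\in V$ and $p_{ij}(y,z)$ for $(i,j)\in E$, where $y,z\in\{0,1\}$. We call the tree with its marginals an *instance*, and write $\Theta$ for the set of distributions with these marginals. For an integer $k\ge1$, let
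$$U(k)=\max_{\theta\in\Theta}\mathbb P_\theta(S\ge k),\qquad L(k)=\min_{\theta\in\Theta}\mathbb P_\theta(S\ge k).$$
Padmanabhan and Natarajan (2019) computed these bounds with a compact linear program and proposed them as robust alternatives to the conditionally independent estimate. Their experiments show that the difference can be substantial. We determine how large it can be, and hence how much their bounds can be improved by assuming conditional independence.

### 1.1. Tree Graphs

Root $T$ at a node $r$. Let $\mathrm{par}(j)$ be the parent of $j$, and let $T_j$ consist of $j$ and its descendants. The conditionally independent distribution is
$$\mathbb P(\tilde{\mathbf c}=\mathbf x)=p_r(x_r)\prod_{j\ne r}\frac{p_{\mathrm{par}(j),j}(x_{\mathrm{par}(j)},x_j)}{p_{\mathrm{par}(j)}(x_{\mathrm{par}(j)})},\tag{1}$$
with $0/0=0$. It belongs to $\Theta$ and does not depend on the root. Its marginal on a subtree is the conditionally independent distribution of that subtree. Throughout, $\mathbb P$ and $\mathbb E$ without subscripts refer to (1), and $P_{ci}(k)=\mathbb P(S\ge k)$.

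Define
$$\gamma_k=\max\{k,\lfloor 3k/2\rfloor-1\},\qquad \Phi_k(P)=\min\big\{1,\max\{kP^{1/k},P^{1/\gamma_k}\}\big\}.\tag{2}$$
Our main result, Theorem 1, is that every instance satisfies
$$U(k)\le 13\,\Phi_k\big(P_{ci}(k)\big),$$
and that for every $k$ and $P\in(0,1]$ some instance has $P_{ci}(k)\le P$ and $U(k)\ge\Phi_k(P)/3$. Thus the least value of $P_{ci}(k)$ compatible with $U(k)\ge u$ is $\min\{u^k/k!,\,u^{\gamma_k}\}$, up to a factor $C^k$ with $C$ absolute.

The guarantee does not depend on $n$, on the degrees, or on the strength of the correlations. It is nevertheless weaker in two ways than the guarantee for independent variables with known univariate marginals, where the corresponding least value is $u^k$ up to such a factor.

First, an event that is certain under some $\theta\in\Theta$ can have probability below $1/k!$ under (1). In the univariate setting such an event has probability at least $1/2$ under independence, by the median bound of Jogdeo and Samuels (1968). Second, the exponent exceeds $k$ for every $k\ge4$. A tree with six nodes already has $U(4)\ge u$ and $P_{ci}(4)\le16u^5$.

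### 1.2. Related Results

With univariate information alone, Rüger (1978) and Morgenstern (1980) found the tight bound in closed form. Its ratio to the independent value is a *correlation gap* in the sense of Agrawal et al. (2012). For nonnegative monotone submodular functions this gap is at most $e/(e-1)$ (see also Calinescu et al. 2007), which covers the threshold $k=1$ only. Ramachandra and Natarajan (2020) compare the union bound with the tight bound under pairwise independence. Padmanabhan et al. (2021) extend the linear programming approach to combinatorial problems with univariate information.

On trees, the case $k=1$ follows from the bound of Hunter (1976) and Worsley (1982). That bound is $U(1)\le\lambda$, where $\lambda=p_r(1)+\sum_{j\neq r} p_{\mathrm{par}(j),j}(0,1)$, while (1) gives $\mathbb P(S=0)\le e^{-\lambda}$.

Dhara et al. (2017) compute the worst-case expected shortfall from tree marginals. Ansari and Ritter (2024) compare Markov tree distributions with one another under positive dependence conditions. Boix-Adserà et al. (2021) show that the tree of Chow and Liu (1968) can give poor pairwise predictions when the model is misspecified. We know of no earlier bound on $U(k)$ in terms of $P_{ci}(k)$ and $k$ alone for $k\ge2$. Table 1 summarizes the comparison.

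**Table 1.** The worst-case probability in terms of the independent or conditionally independent probability $P$.

| Information | Threshold | Result | Source |
|---|---|---|---|
| Univariate | $k=1$ | At most $eP/(e-1)$ | Agrawal et al. (2012) |
| Tree | $k=1$ | At most $-\log(1-P)$ | From Hunter (1976), Worsley (1982) |
| Tree | Any $k$ | Numerical comparison | Padmanabhan and Natarajan (2019) |
| Univariate or star | Any $k$ | Order $P^{1/k}$ | Elementary, see Section 2.1 |
| Tree | Any $k$ | Order $\Phi_k(P)$ | This paper |

### 1.3. Overview of Approach

Let $u=U(k)$, and call a node heavy if $p_i(1)\ge u/(8k)$. The proof distinguishes two cases.

If there are many heavy nodes, or if the extremal distribution often uses the other nodes, we find $k$ disjoint sets that each contain a one with probability of order $u/k$. These events are positively correlated under (1), which gives the term $(u/k)^k$.

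Otherwise, an entropy argument finds a single scenario with at least $k$ ones whose edge probabilities are large enough. The probability of this scenario under (1) can still be tiny. The main step is a recursion on the tree showing that other scenarios with at least $k$ ones compensate for the loss. This gives the term $u^{\gamma_k}$.

Section 2 treats three special trees and supplies the extremal examples. Section 3 proves the main theorem. Section 4 gives generalizations, and Section 5 considers Chow–Liu trees.

## 2. Special Cases of Tree Graphs

### 2.1. Bound for a Star Graph

**Proposition 1.** *If $T$ is a star, then $U(k)\le3P_{ci}(k)^{1/k}$.*

*Proof.* Let $r$ be the centre and let $\theta$ attain $U(k)$. Fix $y$ with $p_r(y)>0$, and put $v=\mathbb P_\theta(S\ge k\mid\tilde c_r=y)$. Give each leaf $j$ the weight $\min\{v,\mathbb P(\tilde c_j=1\mid\tilde c_r=y)\}$. This is at least $\mathbb P_\theta(\tilde c_j=1,S\ge k\mid\tilde c_r=y)$, so the total weight is at least $(k-y)v$.

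Suppose $v>0$. Make each leaf of weight at least $v/2$ a group. Gather the other leaves greedily into groups of weight in $[v/2,v)$, leaving a remainder of weight below $v/2$. This produces at least $k-y$ groups.

Under (1) and given $\tilde c_r=y$, the groups are independent, and each contains a one with probability at least $1-e^{-v/2}\ge v/3$. Hence $\mathbb P(S\ge k\mid\tilde c_r=y)\ge(v/3)^k$, which also holds if $v=0$. Averaging over $y$ and applying Jensen's inequality completes the proof. ∎

A centre that is identically zero gives the univariate setting. With $k$ leaves of probability $u$ we then have $U(k)=u$ and $P_{ci}(k)=u^k$, so only the constant $3$ can be improved.

### 2.2. Example on a Spider Graph

A spider consists of a *hub* and $N$ paths attached to it, called legs. We take legs with $k$ nodes each. The node of a leg next to the hub is its *gate*, and the other $k-1$ nodes form its *block*.

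**Proposition 2.** *For $k\ge1$, $u\in(0,1]$ and $N\ge\max\{k,2\}$, there are marginals on this spider with*
$$U(k)\ge u,\qquad P_{ci}(k)\le\Pr\big(\mathrm{Bin}(N,u/N)\ge k\big)+2/\sqrt N.$$
*In particular, $P_{ci}(k)<u^k/k!$ for all large $N$.*

*Proof.* Put $\kappa=1/\sqrt N$ and $\delta=(1-\kappa)u/N$. Use the marginals of the following distribution $\theta$:

- With probability $\kappa$, exactly the hub and all the gates equal one.
- For each leg, with probability $\delta$, exactly the nodes of that leg equal one.
- With the remaining probability, all nodes equal zero.

Then $\mathbb P_\theta(S\ge k)=\kappa+(1-\kappa)u\ge u$.

Under (1), the hub equals one with probability $\kappa$. Given that the hub is zero, the gates are independent and each equals one with probability $u/N$. The nodes of a block are equal to each other. They are zero if their gate is zero, and otherwise they equal one with probability $\delta/(\kappa+\delta)\le1/\sqrt N$.

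Hence, given that the hub is zero, some block is nonzero with probability at most $u/\sqrt N$. If the hub and all blocks are zero, then $S$ is the number of gates equal to one. This proves the bound. As $N\to\infty$, the bound tends to
$$\Pr(\mathrm{Poisson}(u)\ge k)=\int_0^u \frac{t^{k-1}e^{-t}}{(k-1)!}\,dt<\frac{u^k}{k!}.\qquad∎$$

### 2.3. Example on a Caterpillar Graph

Let $1\le m\le\lfloor k/2\rfloor$. Take a path on $m$ nodes, called the *spine*. Attach $k$ leaves so that every spine node receives at least two.

**Proposition 3.** *For $u\in(0,1]$, there are marginals on this caterpillar with $U(k)\ge u$ and $P_{ci}(k)\le(2u)^{k+m-1}$.*

*Proof.* Let $\mathbf x^*$ be the scenario in which the spine is zero and every leaf is one. Give it probability $u$. Give probability $(1-u)/2$ to each of the two scenarios in which the leaves are zero and the spine alternates. The resulting marginals have $U(k)\ge u$.

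Under (1), a spine node equal to one forces its leaves to be zero. It then contributes one to $S$ in place of at least two. Therefore $S\ge k$ occurs only at $\mathbf x^*$. Root the tree on the spine. At $\mathbf x^*$, each of the $k+m-1$ edges contributes a factor $2u/(1+u)\le2u$ to (1). ∎

For $k\ge2$, the choice $m=\lfloor k/2\rfloor$ gives the exponent $\gamma_k$.

## 3. Probability Bounds with General Trees

We now show that no tree behaves substantially worse than these two examples. In the three lemmas below, all $p_{ij}(y,z)$ are assumed positive. This assumption is removed in the proof of Theorem 1.

### 3.1. Bound from a Single Scenario

Fix $\mathbf x\in\{0,1\}^V$, $v\in(0,1]$ and numbers $a_{ij}\in(0,1]$ such that
$$p_{ij}(x_i,x_j)\ge v\,a_{ij}\qquad\text{for all }(i,j)\in E.\tag{3}$$
For a node $i$ and a function $g:\{0,1\}\to[0,\infty)$, write $\mathbb E_i g=\mathbb E[g(\tilde c_i)]$, and define the *score*
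$$\sigma_i(g)=\max\Big\{\min\{g(0),g(1)\},\ v\min\{g(x_i),\mathbb E_i g\}\Big\}.$$
The score is monotone and positively homogeneous in $g$, and $\sigma_i(1)=1$. Moreover,
$$v\,p_i(x_i)\,g(x_i)\le\sigma_i(g)\le g(x_i).\tag{4}$$

**Lemma 1.** *Let $g,h:\{0,1\}\to[0,\infty)$, and let $(i,j)$ be an edge.*

*(a) $\sigma_i(gh)\ge\sigma_i(g)\sigma_i(h)$.*

*(b) The function $\mu(y)=\mathbb E[g(\tilde c_j)\mid\tilde c_i=y]$ satisfies $\sigma_i(\mu)\ge a_{ij}\sigma_j(g)$.*

*(c) If $x_i=0$ and $x_j=1$, then the function $\mu'(y)=\mathbb E[\mathbb 1\{\tilde c_i+\tilde c_j\ge1\}\,g(\tilde c_j)\mid\tilde c_i=y]$ satisfies $\sigma_i(\mu')\ge v\,a_{ij}\sigma_j(g)$.*

*Proof.* Call a function *flat* at a node if its score there equals its minimum value. By (4), a function that is not flat at $i$ takes its maximum at $x_i$.

(a) If $g$ is flat, then $gh\ge\sigma_i(g)h$ pointwise and the claim follows. The case of flat $h$ is symmetric. Otherwise both functions take their maximum at $x_i$, so $\mathbb E_i(gh)\ge\mathbb E_ig\,\mathbb E_ih$. Then
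$$\sigma_i(gh)\ge v\min\{g(x_i),\mathbb E_ig\}\min\{h(x_i),\mathbb E_ih\}=\sigma_i(g)\sigma_i(h)/v.$$

(b) If $g$ is flat at $j$, use $\min\mu\ge\min g$. Otherwise $\sigma_j(g)=vM$, where $M=\min\{g(x_j),\mathbb E_jg\}$. We have $\mathbb E_i\mu=\mathbb E_jg\ge M$, and (3) gives $\mu(x_i)\ge va_{ij}M$. If $\mu$ takes its maximum at $x_i$, then $\sigma_i(\mu)\ge v\,\mathbb E_i\mu\ge vM$. If it takes its minimum there, then $\sigma_i(\mu)\ge\mu(x_i)\ge va_{ij}M$.

(c) By (3), $p_i(0)\mu'(0)=p_{ij}(0,1)g(1)\ge va_{ij}g(1)$. Also $\mu'(1)\ge\min g$. If $g$ is flat at $j$, these inequalities give $\min\mu'\ge va_{ij}\sigma_j(g)$. Otherwise $\sigma_j(g)\le vg(1)$, and (4) gives $\sigma_i(\mu')\ge v^2a_{ij}g(1)\ge va_{ij}\sigma_j(g)$. ∎

Part (b) carries a score across an edge without losing a factor $v$. This is what makes the next exponent independent of the size of the tree. Call a node *branching* if it has degree at least three, and put
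$$\gamma_{k,b}=k+\max\big\{0,\ \min\{b,\lfloor k/2\rfloor\}-1\big\}.$$
Note that $k\le\gamma_{k,b}\le\gamma_k$.

**Lemma 2.** *Let $k\ge2$. Suppose $T$ has at most $b$ branching nodes, $\mathbf x$ has at least $k$ ones, and (3) holds. Then*
$$P_{ci}(k)\ge v^{\gamma_{k,b}}\prod_{(i,j)\in E}a_{ij}.$$

*Proof.* Deleting a leaf cannot increase the left side or decrease the right side, and it creates no branching node. We may therefore assume that $\mathbf x$ has exactly $k$ ones. Call $i$ a *one-node* or a *zero-node* according to $x_i$.

*Choice of the root.* If some branching zero-node has at least two one-nodes as neighbours, take it as the root $r$. Otherwise let $r$ be any neighbour of a one-node. In both cases some child of $r$ is a one-node.

A *fork* is a zero-node with at least two one-nodes as children. Let $f$ be the number of forks other than $r$. All of these are branching nodes, so $f=0$ in the second case. In the first case $r$ is also a branching fork, so $f+1\le b$. Different forks have disjoint sets of children, so in that case we also have $f+1\le\lfloor k/2\rfloor$. Hence, in both cases,
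$$k+f\le\gamma_{k,b}.\tag{5}$$

*The recursion.* Let $t_i$ be the number of one-nodes in $T_i$, and let $S_i=\sum_{l\in T_i}\tilde c_l$. For a node $i$ and a child $j$ of $i$, put
$$\ell_i(y)=\mathbb P(S_i\ge t_i\mid\tilde c_i=y),\qquad \mu_j(y)=\mathbb P(S_j\ge t_j\mid\tilde c_i=y).$$
Thus $\mu_j(y)=\mathbb E[\ell_j(\tilde c_j)\mid\tilde c_i=y]$. From the leaves upward, define
$$D_i=\prod_{j\text{ child of }i}a_{ij}B_j,\qquad B_i=\begin{cases}vD_i&\text{if $i$ is a one-node or a fork,}\\ D_i&\text{otherwise.}\end{cases}$$
Call a node *bare* if it is a one-node and none of its children is a one-node. We prove the following for every $i$ by induction.

- **(I)** $\ell_i(x_i)\ge D_i$. If some child of $i$ is a one-node, then $p_i(x_i)\ell_i(x_i)\ge D_i$.
- **(II)** If $i$ is not bare, then $\sigma_i(\ell_i)\ge B_i$.

Assume both statements for all descendants of $i$. If a child $j$ is not bare, then (II), Lemma 1(b) and (4) give
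$$\mu_j(x_i)\ge\sigma_i(\mu_j)\ge a_{ij}B_j.\tag{6}$$
If a child $j$ is a one-node, then (I) and (3) give
$$p_i(x_i)\mu_j(x_i)\ge p_{ij}(x_i,1)\,\ell_j(1)\ge va_{ij}D_j=a_{ij}B_j.\tag{7}$$
Every child satisfies (6) or (7). Conditional independence gives $\ell_i(x_i)\ge\prod_j\mu_j(x_i)$, and (I) follows.

For (II), suppose first that $i$ is a fork, or a one-node that is not bare. Then some child of $i$ is a one-node, so (4) and (I) give $\sigma_i(\ell_i)\ge vD_i=B_i$.

It remains to treat a zero-node $i$ with at most one one-node among its children. Here $B_i=D_i$. If no child is bare, then $\ell_i(y)\ge\prod_j\mu_j(y)$ for both values of $y$, and (II) follows from (6) and Lemma 1(a).

Otherwise exactly one child $j$ is bare. The other children $j'$ of $i$ and all children $l$ of $j$ are zero-nodes. Put $g=\prod_l\mu_l$. By (6) applied at $j$ and Lemma 1(a), we have $\sigma_j(g)\ge D_j$.

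The event $S_i\ge t_i$ holds whenever $\tilde c_i+\tilde c_j\ge1$, all $S_l\ge t_l$, and all $S_{j'}\ge t_{j'}$. In other words, a one at $i$ can replace the one at $j$. Therefore
$$\ell_i(y)\ge\mu'(y)\prod_{j'}\mu_{j'}(y)\qquad\text{for }y\in\{0,1\},$$
where $\mu'$ is built from $g$ as in Lemma 1(c). That lemma gives $\sigma_i(\mu')\ge va_{ij}D_j=a_{ij}B_j$. Together with (6) and Lemma 1(a), this proves (II).

Finally, (I) at the root gives
$$P_{ci}(k)\ge p_r(x_r)\ell_r(x_r)\ge D_r\ge v^{k+f}\prod_{(i,j)\in E}a_{ij},$$
and (5) completes the proof. ∎

### 3.2. Bound from Rare Events

We use the inequality of Fortuin et al. (1971). It states that if a positive distribution $\pi$ on $\{0,1\}^n$ satisfies $\pi(\mathbf y\vee\mathbf z)\pi(\mathbf y\wedge\mathbf z)\ge\pi(\mathbf y)\pi(\mathbf z)$ for all $\mathbf y,\mathbf z$, then any two increasing events are nonnegatively correlated. The same then holds for any two decreasing events.

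The standard change of signs for Ising models on trees makes this inequality applicable to (1). Colour the nodes red and blue so that adjacent nodes have the same colour exactly when their covariance is nonnegative. Replace $\tilde c_i$ by $1-\tilde c_i$ at the blue nodes. Every edge table now has a nonnegative determinant. Since (1) is a product of edge tables and single-node factors, it satisfies the condition above. Consequently, for sets $W_1,\dots,W_k$ within one colour class, the original variables satisfy
$$\mathbb P(\text{every }W_s\text{ contains a one})\ge\prod_{s=1}^k\mathbb P(W_s\text{ contains a one}).\tag{8}$$

**Lemma 3.** *Let $\theta\in\Theta$, $0<\eta\le1/8$ and $H=\{i:p_i(1)\ge\eta\}$. At least one of the following holds:*

*(a) $P_{ci}(k)\ge\big((1-1/e)\eta\big)^k$.*

*(b) $|H|\le2k-2$ and $\mathbb P_\theta(\tilde c_j=1\text{ for some }j\notin H)<4k\eta$.*

*Proof.* Call the nodes of $H$ heavy and the others light, and root the tree arbitrarily. For a light node $j$, define
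$$A_j=\begin{cases}\{\tilde c_{\mathrm{par}(j)}=0,\ \tilde c_j=1\}&\text{if $j$ has a light parent,}\\ \{\tilde c_j=1\}&\text{otherwise.}\end{cases}$$
The probability $q_j$ of $A_j$ is the same under $\theta$ and under (1), and $q_j<\eta$. If some light node equals one, then $A_j$ occurs for such a node $j$ of least depth.

Divide the light nodes into at most $2|H|+2$ lists. For each heavy node and each colour, one list holds its light children of that colour. For each colour, one further list holds the remaining light nodes of that colour.

From each list, repeatedly remove an inclusion-minimal set $W$ with $\mathbb P_\theta(\bigcup_{j\in W}A_j)\ge\eta$. By minimality, this probability is below $2\eta$. For the remainder of each list, the corresponding probability is below $\eta$. Call the removed sets and the heavy singletons *packets*. The packets are disjoint, and each has a single colour. We claim that every packet $W$ satisfies
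$$\mathbb P(W\text{ contains a one})\ge(1-1/e)\eta.\tag{9}$$

This is clear for a heavy singleton. Suppose next that $W$ consists of light children of a heavy node $i$, and put $\lambda_y=\sum_{j\in W}\mathbb P(\tilde c_j=1\mid\tilde c_i=y)$. Given $\tilde c_i=y$, the probability that $W$ contains a one is at most $\min\{1,\lambda_y\}$ under $\theta$. Under (1) it is at least $1-e^{-\lambda_y}\ge(1-1/e)\min\{1,\lambda_y\}$. Averaging over $y$ gives (9).

Suppose finally that $W$ comes from one of the two remaining lists. Choose $W'\subseteq W$ with $Q=\sum_{j\in W'}q_j\in[\eta,2\eta)$. Take distinct $j,l\in W'$, with $l$ at least as deep as $j$. Then $l$ has a light parent, and $A_j$ depends only on nodes outside $T_l$. Hence
$$\mathbb P(A_j\cap A_l)\le q_j\,\mathbb P(\tilde c_l=1\mid\tilde c_{\mathrm{par}(l)}=0)\le\frac{q_jq_l}{1-\eta}.$$
Bonferroni's inequality now gives
$$\mathbb P\Big(\bigcup_{j\in W'}A_j\Big)\ge Q-\frac{Q^2}{2(1-\eta)}\ge\frac67\,\eta,$$
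which proves (9).

If there are at least $2k-1$ packets, then $k$ of them share a colour, and (8) and (9) give (a). Otherwise $|H|\le2k-2$, and there are at most $2k-2-|H|$ light packets. The probability in (b) is then at most
$$2\eta\,(2k-2-|H|)+\eta\,(2|H|+2)<4k\eta.\qquad∎$$

### 3.3. The Main Result

**Theorem 1.** *Let $k\ge1$, and let $\gamma_k$ and $\Phi_k$ be as in (2).*

*(a) Every instance satisfies*
$$P_{ci}(k)\ge\min\left\{\Big(\frac{U(k)}{13k}\Big)^{k},\ \Big(\frac{U(k)}{13}\Big)^{\gamma_k}\right\},$$
*and hence $U(k)\le13\,\Phi_k(P_{ci}(k))$.*

*(b) For every $P\in(0,1]$, some instance has $P_{ci}(k)\le P$ and $U(k)\ge\Phi_k(P)/3$.*

*Proof.* (a) We prove the inequality with $u=\mathbb P_\theta(S\ge k)>0$ in place of $U(k)$, for an arbitrary $\theta\in\Theta$.

We may assume that $\theta$ has full support, by mixing it with the uniform distribution and passing to the limit. This is valid because (1) is continuous in the marginals. Continuity is clear at a scenario whose edge probabilities have positive limits. At any other scenario, (1) is bounded by an edge probability that tends to zero.

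Apply Lemma 3 with $\eta=u/(8k)$. Its first alternative gives $P_{ci}(k)\ge(u/(13k))^k$, since $8/(1-1/e)<13$. Under its second alternative, the event
$$F=\{S\ge k,\ \tilde c_j=0\text{ for all }j\notin H\}$$
has probability $v=\mathbb P_\theta(F)\ge u/2$. It follows that $k\le|H|\le2k-2$, and so $k\ge2$.

Let $T'$ be the smallest subtree containing $H$. Its nodes outside $H$ have degree at least two in $T'$. Counting degrees gives
$$\sum_{i\in H}\deg_{T'}(i)\le2|H|-2\le4k-6.\tag{10}$$

Let $\nu$ be $\theta$ conditioned on $F$. For $\mathbf x$ in the support of $\nu$ and an edge $(i,j)$ of $T'$, put
$$a_{ij}(\mathbf x)=\mathbb P_\nu(\tilde c_i=x_i,\tilde c_j=x_j).$$
These numbers satisfy (3). When $\mathbf x$ is drawn from $\nu$, the mean of $-\log_2a_{ij}(\mathbf x)$ is the entropy in bits of $(\tilde c_i,\tilde c_j)$ under $\nu$. Nodes outside $H$ are constant under $\nu$, so this entropy is at most $|\{i,j\}\cap H|$. By (10), some $\mathbf x$ in the support satisfies
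$$\prod_{(i,j)\in T'}a_{ij}(\mathbf x)\ge2^{-(4k-6)}.$$

This scenario has at least $k$ ones, all in $T'$. If $T$ has at most $b$ branching nodes, then Lemma 2 applied to $T'$ gives
$$P_{ci}(k)\ge2^{-(4k-6)}(u/2)^{\gamma_{k,b}}.\tag{11}$$
We have $\gamma_{k,b}\le\gamma_k$. Also $\gamma_k\ge(3k-3)/2$, so $4k-6\le\frac83\gamma_k$. The right side of (11) is therefore at least $(u/2^{11/3})^{\gamma_k}\ge(u/13)^{\gamma_k}$.

(b) Apply Proposition 2 with $u=\min\{1,kP^{1/k}/e\}$ and $N$ large. It gives an instance with $U(k)\ge u$ and $P_{ci}(k)<u^k/k!\le(eu/k)^k\le P$. This suffices for $k=1$.

For $k\ge2$, also apply Proposition 3 with $m=\lfloor k/2\rfloor$ and $u=P^{1/\gamma_k}/2$. It gives a second instance with $U(k)\ge u$ and $P_{ci}(k)\le P$. The larger of the two values of $u$ is at least $\Phi_k(P)/3$. ∎

Part (b) places no restriction on $n$, and the spider has to be large. Indeed, $U(k)=1$ implies $\mathbb E[S]\ge k$, and hence $P_{ci}(k)\ge1/(n-k+1)$. We do not determine the worst case for a prescribed $n$.

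## 4. Generalizations

### 4.1. Lower Bound

Complementing all variables preserves conditional independence. It turns $S<k$ into the event that at least $n-k+1$ variables equal one. For $1\le k\le n$, Theorem 1 therefore gives
$$1-L(k)\le13\,\Phi_{n-k+1}\big(1-P_{ci}(k)\big).$$
The complemented examples show that this is optimal, up to the constant, among bounds that depend only on $n-k+1$ and on an upper estimate of $1-P_{ci}(k)$.

### 4.2. Bounds for Trees with Few Branching Nodes

Let $\Phi_{k,b}$ be defined as in (2), with $\gamma_{k,b}$ in place of $\gamma_k$.

**Theorem 2.** *Let $k,b\ge1$. Every instance with at most $b$ branching nodes satisfies $U(k)\le32\,\Phi_{k,b}(P_{ci}(k))$. For every $P\in(0,1]$, some such instance has $P_{ci}(k)\le P$ and $U(k)\ge\Phi_{k,b}(P)/3$.*

*Proof.* Follow the proof of Theorem 1. Since $\gamma_{k,b}\ge k$, the right side of (11) is at least $(u/32)^{\gamma_{k,b}}$. For the examples, the spider has at most one branching node. For $k\ge2$, the caterpillar with $m=\min\{b,\lfloor k/2\rfloor\}$ has at most $b$ branching nodes and exponent $\gamma_{k,b}$. ∎

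Thus every branching node after the first raises the optimal exponent by one, until there are $\lfloor k/2\rfloor$ of them. Series graphs satisfy the bound with exponent $k$. We leave open whether they need the factor $k$.

### 4.3. Bounds for Order Statistics

Let $\tilde X_1,\dots,\tilde X_n$ be real random variables with any joint distribution, and let $\tilde X_{k:n}$ be the $k$th smallest. Fix a threshold $\tau$ and any tree, and put $\tilde c_i=\mathbb 1\{\tilde X_i\le\tau\}$. Theorem 1 gives
$$\Pr(\tilde X_{k:n}\le\tau)\le13\,\Phi_k\big(P_{ci}(k)\big),$$
where $P_{ci}(k)$ is computed from the marginals of these indicators.

It matters that conditional independence is imposed on the indicators. Take the distribution in Proposition 2 with $u=1$ and legs of two nodes, and denote its variables by $\tilde d_i$. Put $\tilde X_i=1-\tilde d_i$ on the blocks and $\tilde X_i=1+\tilde d_i$ elsewhere. Then $\tilde X_{1:n}\le0$ has probability $1-1/\sqrt N$. By the proof of Proposition 2, the conditionally independent model for the $\tilde X_i$ themselves gives this event probability at most $2/\sqrt N$. That model therefore admits no such guarantee independent of $n$.

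## 5. Robustness of the Chow–Liu Tree

Theorem 1 holds for every tree. One might hope for a better guarantee when $T$ is a *Chow–Liu tree* of the true distribution $\theta$, that is, a spanning tree of maximum total mutual information. The next result shows that this improves neither the factor $k$ nor the exponent.

**Proposition 4.**

*(a) Fix $k$ and $u$. For all large $N$, the spider in Proposition 2 is a Chow–Liu tree of the distribution $\theta$ constructed there.*

*(b) Fix $k\ge2$. For all small $u>0$, there is a distribution $\theta$ with $\mathbb P_\theta(S\ge k)\ge u$ whose Chow–Liu tree is unique and gives $P_{ci}(k)=O\big(u^{\gamma_k}\log^{2k}(1/u)\big)$.*

*Proof.* A spanning tree has maximum weight if no pair outside it is heavier than any edge on the tree path joining that pair. It is unique if all these comparisons are strict. We use natural logarithms and write $\mathsf h$ for the binary entropy function. The mutual information of two Bernoulli variables is at most the corresponding $\chi^2$ divergence, which equals their squared correlation.

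(a) We have $\kappa\to0$ and $\delta/\kappa\to0$. On each tree edge, one of the two events has probability at least $\delta$ and implies the other, which has probability at most $\kappa+\delta$. Each edge therefore has weight at least $\delta\log(1/(\kappa+\delta))$. There are three kinds of pairs outside the tree.

- *Two nodes in one leg.* The nodes of a block are identical, so the pair has the weight of the lightest edge on its path.
- *A block node and a node outside its leg.* The two events are disjoint, so the weight is $O(\delta\kappa)$.
- *Two gates.* The entropy of a gate given the hub is $(1-\kappa)\mathsf h(\delta/(1-\kappa))$. Its entropy given another gate is
$$(1-\kappa-\delta)\,\mathsf h\Big(\frac{\delta}{1-\kappa-\delta}\Big)+(\kappa+\delta)\,\mathsf h\Big(\frac{\delta}{\kappa+\delta}\Big).$$
The first term differs from the entropy given the hub by $O(\delta^2)$, and the second is at least $\delta\log(\kappa/\delta)$. So the pair is lighter than a hub–gate edge.

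All required comparisons thus hold for large $N$.

(b) Use the caterpillar with $m=\lfloor k/2\rfloor$, and put $\rho=u\log^2(1/u)$. Define a distribution $\theta_0$ as follows. The spine is a stationary Markov chain in which a zero is always followed by a one, and a one is followed by a zero with probability $1/2$. Each spine node is then zero with probability $1/3$. Given the spine, the leaves are independent. A leaf equals one with probability $\rho$ if its spine node is zero, and it equals zero otherwise.

Let $\theta$ draw from $\theta_0$ with probability $1-u$, and return the scenario $\mathbf x^*$ of Proposition 3 with probability $u$. Then $\mathbb P_\theta(S\ge k)\ge u$. As in that proposition, $S\ge k$ occurs under (1) only at $\mathbf x^*$, so
$$P_{ci}(k)\le(3u)^{m-1}(\rho+3u)^k=O\big(u^{\gamma_k}\log^{2k}(1/u)\big).$$

It remains to identify the Chow–Liu tree. Under $\theta_0$, the weights are as follows.

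- *Two spine nodes.* Adjacent nodes have weight $\mathsf h(\tfrac13)-\tfrac23\log2>0.17$. At distance two the weight is $\mathsf h(\tfrac13)-\tfrac13\log2-\tfrac23\mathsf h(\tfrac14)<0.04$. By the data processing inequality, it is no larger at greater distances.
- *A leaf attached to $w$, and a spine node $w'$.* The weight is $\rho K/3+O(\rho^2)$, where $K$ is the relative entropy of the law of $\tilde c_{w'}$ given $\tilde c_w=0$ with respect to $(\tfrac13,\tfrac23)$. If $w'=w$, then $K=\log3$. Otherwise that law is not the point mass at zero, and $K<\log3$.
- *Two leaves.* Their correlation is $O(\rho)$, so the weight is $O(\rho^2)$.

Every pair outside the caterpillar is thus lighter than each edge on its path by $\Omega(\rho)$. Passing from $\theta_0$ to $\theta$ changes each bivariate probability by at most $u$. It therefore changes each weight by $O(u\log(1/u))=o(\rho)$. For small $u$, the caterpillar is the unique Chow–Liu tree of $\theta$. ∎

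## References

Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. (2012). Price of correlations in stochastic optimization. *Operations Research*, 60(1):150–162.

Ansari, J. and Ritter, M. (2024). Comparison results for Markov tree distributions. arXiv:2404.17441.

Boix-Adserà, E., Bresler, G., and Koehler, F. (2021). Chow-Liu++: Optimal prediction-centric learning of tree Ising models. arXiv:2106.03969.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. In *Integer Programming and Combinatorial Optimization*, 182–196.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467.

Dhara, A., Das, B., and Natarajan, K. (2017). Worst-case expected shortfall with univariate and bivariate marginals. arXiv:1701.04167.

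Fortuin, C. M., Kasteleyn, P. W., and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22:89–103.

Hunter, D. (1976). An upper bound for the probability of a union. *Journal of Applied Probability*, 13:597–603.

Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics*, 39:1191–1195.

Morgenstern, D. (1980). Berechnung des maximalen Signifikanzniveaus des Testes "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika*, 27:285–286.

Padmanabhan, D., Ahipasaoglu, S. D., Ramachandra, A., and Natarajan, K. (2021). Extremal probability bounds in combinatorial optimization. arXiv:2109.01591.

Padmanabhan, D. and Natarajan, K. (2019). Tree bounds for sums of Bernoulli random variables: A linear optimization approach. arXiv:1910.06321. Published in *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2019.0038.

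Ramachandra, A. and Natarajan, K. (2020). Tight probability bounds with pairwise independence. arXiv:2006.00516.

Rüger, B. (1978). Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika*, 25:171–178.

Worsley, K. J. (1982). An improved Bonferroni inequality and applications. *Biometrika*, 69:297–302.
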